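# Sharp Error Thresholds for Linear Time Haplotype Reconstruction from SNP Fragments with Dependent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of $k$ haplotypes from SNP fragments when the errors inside a fragment may depend on each other arbitrarily. The fragments are independent, and every haplotype supplies equally many of them. Each site is misread with probability at most $\alpha_1$ and missing with probability at most $\alpha_2$. If $\alpha_1+\alpha_2/2<1/(k+2)$, then for fixed parameters a deterministic linear time algorithm recovers all the haplotypes with high probability from logarithmically many fragments. It needs no dissimilarity assumption. The threshold is sharp for every $k$ when there are no holes, and sharp with holes when $k=4$ or $k\equiv2\pmod 4$. Up to $1/(k+1)$, a second linear time algorithm finds a list of constant size that contains the answer with high probability. Once $\alpha_1\ge1/(k+1)$, the list must in general grow with the number of sites.

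## 1. Introduction

Chen, Fu, Schweller, Yang, Zhao and Zhu [1] gave linear time algorithms that reconstruct two haplotypes from a matrix of noisy SNP fragments. Their definition of a fragment only bounds the probability of an error and of a hole at each site. Their proofs also use independence between the sites of a fragment, and a dissimilarity rate $\beta$ between the haplotypes. Independence excludes bursts of errors and chimeric fragments, which begin on one haplotype and end on another. We ask what the per-site bounds alone guarantee. We answer this for any number $k$ of equally represented haplotypes.

For fixed $k$ and $\alpha_1$, with $m$ sites, no holes and enough fragments, the worst-case picture is as follows.

| Error rate | Candidates needed to contain the answer | Theorems |
|---|---|---|
| $\alpha_1<\frac1{k+2}$ | one, found in linear time | 7 |
| $\frac1{k+2}<\alpha_1<\frac1{k+1}$ | more than one, but $O(1)$, found in linear time | 8, 9 |
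| $\frac1{k+1}\le\alpha_1<\frac12$ | between $\Omega(m)$ and $m^{O(1)}$ | 10 |

The upper bounds also hold with holes, with $\alpha_1+\alpha_2/2$ in place of $\alpha_1$. For $k=2$, the parameter-free algorithms of [1] assume $\beta(1-2\alpha_1-2\alpha_2)>2\alpha_1$. Our condition is this inequality with $\beta$ replaced by its largest value $1$. It applies even to haplotypes that differ at a single site, and it cannot be improved without further assumptions on the errors.

Information-theoretic work on haplotype assembly [7, 14] assumes independent errors. So does noisy population recovery [2, 3, 9], where any known flip rate below $1/2$ can be tolerated. The closest adversarial models we know are those of Shomorony, Courtade and Tse [13] and of Liu et al. [8]. The former give a sufficient read length for assembling one genome under error budgets for each read and each base. The latter bound the error of mean estimation under a corruption budget for each coordinate. Neither treats the reconstruction of several unlabeled sequences.

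Our first algorithm borrows two ideas. One is to extend the unknown sequences a site at a time [3]. The other is that $k$ sequences are determined by their statistics on sets of at most $\log_2k+1$ sites [5, 9]. The new ingredient is a rounding rule. A parity count on $s$ sites collects $s$ times the noise, but smaller sets already determine it modulo $2^{s-1}$. The second effect outweighs the first, so that pairs of sites set the threshold.

## 2. A Probabilistic Model

We write the two alleles as $0$ and $1$, and a hole as $1/2$. A haplotype is a sequence $G\in\{0,1\}^m$. Following [1], a random $S\in\{0,\frac12,1\}^m$ is an $\mathcal F_{\alpha_1,\alpha_2}(m,G)$ sequence if for every site $j$,
$$\Pr(S[j]=1-G[j])\le\alpha_1,\qquad \Pr(S[j]=\tfrac12)\le\alpha_2.$$
Nothing else is assumed about its distribution. Throughout, $\rho=\alpha_1+\alpha_2/2$.

**The Haplotype Reconstruction Problem with Dependent Errors:** Let $k\ge2$ and $n=kN$, and let $\mathcal G=\{G_1,\dots,G_k\}$ be an unknown multiset of haplotypes. The input is an $n\times m$ matrix $M$ with independent rows. For each $i$, exactly $N$ rows are generated as $\mathcal F_{\alpha_1,\alpha_2}(m,G_i)$ sequences. The sources of the rows are unknown, and their distributions may all differ. Reconstruct $\mathcal G$.

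Our algorithms use only a deterministic property of $M$. Call $\mathcal G$ a *$\theta$-explanation* of $M$ if the rows can be partitioned into sets $R_1,\dots,R_k$ of size $N$ such that
$$\frac1N\sum_{r\in R_i}\big|M[r,j]-G_i[j]\big|\le\theta\qquad\text{for all } i,j.$$

Let $y_j\in[0,1]^n$ be the $j$-th column of $M$. We use the inner product $\langle x,y\rangle=\frac1n\sum_r x_ry_r$ and its norm. For a set $T$ of sites, let
$$\mu(T)=\sum_{i=1}^k\prod_{j\in T}G_i[j].$$
For nonempty $T$, let $\phi_T(x)=\frac12\big(1-\prod_{j\in T}(1-2x[j])\big)$, which is the parity of $x$ on $T$ when $x$ has no holes. Define
$$z(T)=\frac1n\sum_r\phi_T(M[r]),\qquad b(T)=\sum_{\emptyset\ne U\subsetneq T}(-2)^{|U|-1}\mu(U),$$
where $M[r]$ is the $r$-th row.

## 3. Technical Lemmas

**Lemma 1.** *([6]) The average of $N$ independent $[0,1]$-valued random variables exceeds its expectation by more than $\epsilon$ with probability at most $e^{-2\epsilon^2N}$.*

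**Lemma 2.** *With probability at least $1-kme^{-2\epsilon^2N}$, the true multiset is a $(\rho+\epsilon)$-explanation of $M$. If each haplotype is only assumed to supply at least $(1-\omega)N$ of the $n$ rows, the same holds with $\rho+\omega+\epsilon$.*

**Proof:** A row $r$ from $G_i$ has $\mathbb E|M[r,j]-G_i[j]|\le\rho$. Apply Lemma 1 to each of the $km$ pairs $(i,j)$. For the second statement, first move surplus rows to the groups that are short. Each group receives at most $\omega N$ foreign rows, which raise its expected average by at most $\omega$. ∎

**Lemma 3.** *Let $\mathcal G$ be a $\theta$-explanation of $M$. Let $s=|T|\ge1$ and $t=2^{s-1}$. Assume either that $s=1$ and $\theta<\frac1{k+1}$, or that $t\le k$ and $\theta<\frac1{k+2}$. Let $\nu$ be the largest integer with*
$$\nu\le\min\{k,\ (k+t)z(T)\}\quad\text{and}\quad\nu\equiv b(T)\pmod t.$$
*Then $\mu(T)=(\nu-b(T))/(-2)^{s-1}$.*

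**Proof:** We first show that $s\theta<t/(k+t)$. This is immediate in the first case. In the second, $s\le t\le k$ and $t\ge2(s-1)$ give
$$t(k+2)-s(k+t)=k(t-s)-t(s-2)\ge t(t-2s+2)\ge0.$$
Hence $s\theta<s/(k+2)\le t/(k+t)$.

Let $a=\sum_i\phi_T(G_i)$ be the number of haplotypes that are odd on $T$. Expanding the product in $\phi_T$ gives $a=b(T)+(-2)^{s-1}\mu(T)$. So $a\equiv b(T)\pmod t$, and it suffices to prove $\nu=a$.

On $[0,1]^m$, the function $\phi_T$ has values in $[0,1]$ and partial derivatives in $[-1,1]$. The average of $\phi_T(M[r])$ over $R_i$ is therefore within $s\theta$ of $\phi_T(G_i)$. Summing over $i$,
$$a(1-s\theta)\le kz(T)\le a+(k-a)s\theta.$$
The left inequality gives $(k+t)z(T)\ge a$, so $\nu\ge a$. If $a=k$ we are done. If $a<k$, the right inequality gives
$$kz(T)<a+\frac{(k-a)t}{k+t}=\frac{k(a+t)}{k+t}.$$
Thus $\nu<a+t$, and the congruence forces $\nu=a$. ∎

The next lemma is the standard monomial construction of Möller and Buchberger [11]. Fix a prime field $\mathbb F$ with $k<|\mathbb F|\le2k$. For a set $U$ of sites, define $v_U\in\mathbb F^k$ by $v_U[i]=\prod_{l\in U}G_i[l]$. Order the sets $U$ by the value of $\sum_{l\in U}2^l$. Let $D_j$ consist of those $U\subseteq\{1,\dots,j\}$ for which $v_U$ is not spanned by the vectors of earlier sets.

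**Lemma 4.** *The family $D_j$ is closed under taking subsets. The vectors $v_U$, $U\in D_j$, form a basis of the space of vectors whose $i$-th entry depends only on the length-$j$ prefix of $G_i$. In particular, $|D_j|$ is the number of distinct prefixes, and $2^{|U|}\le k$ for all $U\in D_j$.*

**Proof:** Suppose that $v_U=\sum_Vc_Vv_V$ with every $V$ earlier than $U$, and let $l\notin U$. Multiplying entrywise by $v_{\{l\}}$ gives $v_{U\cup\{l\}}=\sum_Vc_Vv_{V\cup\{l\}}$. Every $V\cup\{l\}$ is earlier than $U\cup\{l\}$. So supersets of excluded sets are excluded.

The selected vectors are independent and span all $v_U$ with $U\subseteq\{1,\dots,j\}$. Every function of a binary prefix is a multilinear polynomial, so they span the stated space. Finally, $2^{|U|}\le|D_j|\le k$. ∎

For $x\in[0,1]$, let $f(x)=\max\{\frac2k-x,\,0\}$ and $F(x)=f(x)-f(1-x)$. Note that $|F|\le1$. We apply $F$ to vectors entrywise.

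**Lemma 5.** *Let $R_1,R_2$ be disjoint sets of $N$ rows, let $y,p\in[0,1]^n$, and let $0\le\theta\le\frac1{k+1}$. Assume that the averages of $1-y$ and $p$ over $R_1$, and of $y$ and $1-p$ over $R_2$, are all at most $\theta$. Then*
$$\langle y-p,\,F(p)\rangle\ge\frac2k\Big(\frac1{k+1}-\theta\Big).$$

**Proof:** In the pointwise formulas we drop the row index. The product $(y-p)F(p)$ is unchanged when $(y,p)$ is replaced by $(1-y,1-p)$.

For $k=2$ we have $F(p)=1-2p$, and
$$(y-p)(1-2p)-\Big(\frac y2-p\Big)=\frac y2(1-2p)^2+2(1-y)p^2\ge0.$$
So the average of $(y-p)F(p)$ is at least $(1-3\theta)/2$ over $R_1$, and by symmetry over $R_2$. This is at least $\frac13-\theta$.

For $k\ge3$, put $c=2/k$ and $g(p)=pf(p)+(1-p)f(1-p)$. Then
$$(y-p)F(p)=yf(p)+(1-y)f(1-p)-g(p).$$
If at most one of $f(p)$ and $f(1-p)$ is positive, then $g(p)\le c^2/4=1/k^2$. Both can be positive only for $k=3$, and then $g(p)=\frac23-p^2-(1-p)^2\le\frac16$. In all cases $g(p)\le\frac2{k(k+1)}$.

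The terms $yf(p)$ and $(1-y)f(1-p)$ are nonnegative on every row. On $R_1$ we use $yf(p)\ge cy-p$, and on $R_2$ we use the symmetric bound. This gives
$$k\langle y-p,F(p)\rangle\ge2\big(c(1-\theta)-\theta\big)-\frac2{k+1}=\frac{2(k+2)}k\Big(\frac1{k+1}-\theta\Big),$$
which implies the lemma. ∎

The last lemma serves the lower bounds. Since the number of rows from each haplotype is fixed, equal average distributions do not by themselves make two inputs indistinguishable. A random perturbation repairs this.

**Lemma 6.** *Let $P_1,\dots,P_k$ and $P'_1,\dots,P'_k$ be distributions on a set $\Omega$ of $d+1\ge2$ sequences. Assume that $\sum_iP_i=\sum_iP'_i$, and that $P_1$ and $P_1'$ exceed $d\gamma>0$ at every point. Choose $u\in\mathbb R^\Omega$ with sum zero and with its first $d$ entries independent and uniform in $[-\gamma,\gamma]$. Draw $N$ independent rows from each of $P_1+u,P_2,\dots,P_k$, and shuffle all rows uniformly. Do the same with the $P_i'$. Then the total variation distance between the two random matrices tends to $0$ as $N\to\infty$.*

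**Proof:** It suffices to compare the histograms of the rows. By Dirichlet's integral, the multinomial probability of a given histogram of $N$ rows integrates to $N!/(N+d)!\le N^{-d}$ over the simplex. The first $d$ entries of $P_1+u$ have density at most $(2\gamma)^{-d}$. So every histogram of the first $N$ rows has probability at most $B=(2\gamma N)^{-d}$. Adding the independent histogram of the other rows preserves this bound.

Let $W$ be the set of histograms whose first $d$ entries are each within $\gamma N+N^{2/3}$ of those of $N\sum_iP_i$. Then $|W|\le(1+o(1))/B$. By Chebyshev's inequality, both histogram distributions $Q$ and $Q'$ give $W$ mass $1-o(1)$. Therefore
$$\sum_{h}\min\{Q(h),Q'(h)\}\ge\sum_{h\in W}\big(Q(h)+Q'(h)-B\big)\ge1-o(1).\qquad∎$$

## 4. When the Error Rate Is Below $1/(k+2)$

**Theorem 7.** *There is a deterministic $O(knm+k^4)$ time algorithm that, given only $M$ and $k$, finds the unique $\theta$-explanation of $M$ whenever one exists with $\theta<\frac1{k+2}$. Consequently, if $\rho+\epsilon<\frac1{k+2}$ with $\epsilon>0$, it reconstructs $\mathcal G$ with probability at least $1-kme^{-2\epsilon^2n/k}$.*

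**Proof:** We use the following procedure.

**Algorithm Parity-Round**

Input: the matrix $M$ and the number $k$.

Output: a multiset of $k$ haplotypes.

1. Start with $k$ empty prefixes and $D_0=\{\emptyset\}$.
2. For $j=1,\dots,m$, do the following.
   - (a) For each $U\in D_{j-1}$, in increasing order, compute $\mu(U\cup\{j\})$ by the rule of Lemma 3.
   - (b) With one unknown $w_x\in\mathbb F$ for each distinct current prefix $x$, solve
   $$\sum_xw_x\prod_{l\in U}x[l]=\mu(U\cup\{j\}),\qquad U\in D_{j-1}.$$
   - (c) Append $1$ to $w_x$ copies of each prefix $x$, and append $0$ to its other copies.
   - (d) If the number of distinct prefixes has grown, compute $D_j$. Otherwise set $D_j=D_{j-1}$.
3. Return the $k$ sequences.

**End of Algorithm**

Fix any $\theta$-explanation $\mathcal G$ with $\theta<\frac1{k+2}$.

**Claim 1.** After round $j$, the algorithm holds the multiset of length-$j$ prefixes of $\mathcal G$.

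Assume this after round $j-1$. Let $U\in D_{j-1}$ and $T=U\cup\{j\}$. By Lemma 4, $2^{|T|-1}\le k$, so Lemma 3 applies.

A proper subset of $T$ is either a subset of $U$, or has the form $V\cup\{j\}$ with $V\subsetneq U$. In the first case its $\mu$-value is known from the prefixes. In the second case $V\in D_{j-1}$, and $V$ was processed before $U$. Thus $b(T)$ is available, and step (a) is correct.

Let $w_x$ be the number of haplotypes with prefix $x$ and allele $1$ at site $j$. These numbers solve the system in step (b), which is square and nonsingular by Lemma 4. They lie in $\{0,\dots,k\}$, so their residues determine them. This proves Claim 1.

The output does not depend on which explanation was fixed, so the explanation is unique. The probability bound follows from Lemma 2.

For the running time, store for each $U$ in the current family the value $\mu(U)$ and the $n$ products $\prod_{l\in U}(1-2M[r,l])$. Also store the subset relation on the family and the inverse matrix of the system. Steps (a) to (c) then take $O(kn+k^2)=O(kn)$ time.

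The family changes at most $k-1$ times. By Lemma 4, its new members have the form $U\cup\{j\}$ with $U\in D_{j-1}$. Each change, including the stored data, costs $O(k^3+kn)$ by Gaussian elimination. ∎

In particular, $n\ge\frac{k}{2\epsilon^2}\ln\frac{km}\eta$ fragments give failure probability at most $\eta$.

## 5. When the Error Rate Is Above $1/(k+2)$

Call two different multisets *confusable* if, for every algorithm and every $N$, there is an input distribution generated from one of them on which the algorithm succeeds with probability at most $\frac12+o(1)$. Here $o(1)$ refers to $N\to\infty$ and does not depend on the algorithm.

**Theorem 8.** *Let $\alpha_1>0$ and $m\ge2k$.*

*(a) If $\alpha_1>\frac1{k+2}$, there are two confusable sets of $k$ distinct haplotypes with no haplotype in common. When $2k$ divides $m$, any two haplotypes in the same set differ at a $2/k$ fraction of the sites.*

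*(b) If $\rho>\frac1{h+2}$ for some positive $h\le k$ with $h=4$ or $h\equiv2\pmod4$, there are two confusable multisets of $k$ haplotypes.*

*(c) If $\alpha_1>\frac1{k+1}$, every multiset is confusable with every multiset obtained from it by changing one haplotype.*

**Proof:** In each case we give fragment distributions $P_1,\dots,P_k$ for the first multiset and $P'_1,\dots,P'_k$ for the second, with equal sums. Their error probabilities will be strictly below $\alpha_1$. They will either have no holes, or have hole probabilities strictly below $\alpha_2$.

This suffices. Let $\Omega$ be the set of all sequences of the length used, allowing holes only if the construction has them. Mix every distribution with the same small amount of the uniform distribution on $\Omega$, and apply Lemma 6 with a small $\gamma$. All the resulting distributions respect $\alpha_1$ and $\alpha_2$.

The two success probabilities of any algorithm then sum to at most $1+o(1)$. By averaging, we can fix one multiset, one $u$ and one row order for which the success probability is at most $\frac12+o(1)$. A construction with fewer than $m$ sites is extended by repeating its columns cyclically, in both haplotypes and fragments.

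(a) Take a cycle with $2k$ vertices and color classes $A$ and $B$. The sites are its $2k$ edges, and we identify binary sequences with sets of edges. Let $E_v$ be the set of the two edges at vertex $v$. The two sets of haplotypes are $\{E_a:a\in A\}$ and $\{E_b:b\in B\}$. Within each set, any two haplotypes differ at exactly four sites.

A fragment of $E_a$ is uniform on the following list of $k+2$ sets:
$$E_a\cup E_b\ \ (b\in B),\qquad\quad E_a\cap E_b\ \ (b\text{ adjacent to }a).$$
Fragments of $E_b$ are defined symmetrically. The combined list is the same for $A$ and $B$, so the sums agree.

An edge outside $E_a$ has one endpoint in $B$. It therefore appears in exactly one union and in no intersection. An edge of $E_a$ appears in all the unions and is missing from exactly one intersection. So every site has error probability exactly $\frac1{k+2}$.

(b) Take $s=2$ and $q=(h+2)/4$, or take $s=3$ and $q=1$ if $h=4$. In both cases $2^{s-1}(2q-1)=h$ and $2qs=h+2$. Scale $(\alpha_1,\alpha_2)$ down to $(a_1,a_2)$ with $a_1+a_2/2=\frac1{h+2}$, so that $qs(2a_1+a_2)=1$.

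The first multiset has $q$ copies of each even sequence in $\{0,1\}^s$ and $q-1$ copies of each odd one. Odd haplotypes are read without error. A fragment of an even haplotype is altered in at most one site. Each site is flipped with probability $a_1$ and erased with probability $a_2$, which is possible because $s(a_1+a_2)\le1$.

In the sum of these distributions, the masses are:

- $q-qs(a_1+a_2)=q-1+qsa_1$ for each even sequence;
- $q-1+qsa_1$ for each odd sequence;
- $qa_2$ for each sequence with one hole.

Exchanging the roles of even and odd gives a second multiset with the same sum. Add the same $k-h$ error-free haplotypes to both.

(c) Let $G_1$ be changed to $G_1'$, and put $\tau=\frac1{k+1}$. For the first multiset, every haplotype is read as $G_1'$ with probability $\tau$ and correctly otherwise. For the second, every haplotype is read as $G_1$ with probability $\tau$ and correctly otherwise. Since $k\tau=1-\tau$, both sums place mass $1-\tau$ on each of $G_1,G_1',G_2,\dots,G_k$, counted with multiplicity. ∎

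By Theorem 7 and part (c), the largest tolerable error rate without holes lies between $\frac1{k+2}$ and $\frac1{k+1}$ for every individual multiset, however dissimilar its haplotypes are.

## 6. Returning a List of Candidates

Above $\frac1{k+2}$ the explanation need not be unique. We show that up to $\frac1{k+1}$ all the ambiguity is confined to a bounded number of choices. Claim 2 below is in the spirit of the nearly homogeneous sets of Malliaris and Shelah [10].

**Theorem 9.** *Fix $k$ and $0\le\theta<\frac1{k+1}$. There are a constant $L=L(k,\theta)$ and a deterministic $O(nm)$ time algorithm with the following property. For every $M$, it partitions the sites into fewer than $L$ classes such that every haplotype of every $\theta$-explanation is constant on each class.*

*Consequently, if $\rho+\epsilon\le\theta$ with $\epsilon>0$, one can produce in $O(nm)$ time a list of at most $2^{kL}$ multisets that contains $\mathcal G$ with probability at least $1-kme^{-2\epsilon^2n/k}$.*

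**Proof:** Put
$$\delta=\frac1{k+1}-\theta,\qquad\kappa=18k,\qquad\ell=\lceil2\kappa/\delta\rceil,\qquad L=(k+1)\kappa^{\kappa\ell}.$$
Define the *dosage* of site $j$ as $\min\{k,\lfloor(k+1)z(\{j\})\rfloor\}$. By Lemma 3, it is the number of haplotypes with allele $1$ at $j$ in every $\theta$-explanation.

Divide $[0,1]$ into $\kappa$ intervals of equal length. Color each pair of sites $j,l$ by the interval containing $\|y_j-y_l\|^2$. By Ramsey's theorem, every $\kappa$-coloring of the pairs of $\kappa^{\kappa\ell}$ points has a monochromatic set of $\ell$ points. Hence any $L$ sites include $\ell$ sites of one dosage whose pairs all have one color.

**Algorithm Column-Merge**

Input: the matrix $M$ and the parameters $k,\theta$.

Output: a partition of the sites.

For $j=1,\dots,m$, do the following.

1. Create the class $\{j\}$ with representative $j$.
2. If there are now $L$ classes:
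   - (a) Find a set $J$ of $\ell$ representatives with one dosage and one color.
   - (b) Compute $p=\frac1\ell\sum_{l\in J}y_l$, and the score $\langle y_l-p,F(p)\rangle$ of each $l\in J$.
   - (c) Merge the classes of the two sites of $J$ with the smallest scores, keeping one of them as representative.

**End of Algorithm**

Fix a $\theta$-explanation with row sets $R_1,\dots,R_k$, and consider one execution of step 2. It suffices to prove that every $G_i$ takes the same value at the two merged sites.

**Claim 2.** Each $G_i$ has a value $u_i$ that it takes at all but at most $\kappa$ sites of $J$.

Let $J_0$ and $J_1$ be the sites of $J$ at which $G_i$ is $0$ and $1$. We may assume that both are nonempty. Let $p_0$ and $p_1$ be the averages of their columns. The average of $p_1-p_0$ over $R_i$ is at least $1-2\theta>\frac13$. Since $R_i$ holds a $1/k$ fraction of the rows, the Cauchy–Schwarz inequality gives
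$$\|p_1-p_0\|^2>\frac1{9k}=\frac2\kappa.$$

All squared distances between columns at distinct sites of $J$ lie in one interval $[\Delta,\Delta+1/\kappa]$ with $\Delta\le1$. Let $d_{ab}$ be the average of $\|y_j-y_l\|^2$ over $(j,l)\in J_a\times J_b$. Then $d_{01}\le\Delta+1/\kappa$ and $d_{aa}\ge\Delta(1-1/|J_a|)$. Expanding the squares gives
$$\|p_1-p_0\|^2=d_{01}-\frac{d_{00}+d_{11}}2\le\frac1\kappa+\frac1{\min\{|J_0|,|J_1|\}}.$$
Thus $\min\{|J_0|,|J_1|\}<\kappa$, which proves Claim 2.

Call $j\in J$ *typical* if $G_i[j]=u_i$ for all $i$.

**Claim 3.** Every site of $J$ that is not typical has score at least $\delta/k$.

At most $k\kappa<\ell$ sites fail to be typical, so a typical site exists. The common dosage of $J$ is therefore $\sum_iu_i$. A site $j$ that is not typical has this same dosage, so it differs from $(u_1,\dots,u_k)$ in both directions. After renumbering, $G_1[j]=1$, $u_1=0$, $G_2[j]=0$ and $u_2=1$.

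By Claim 2, the average of $|p-u_i|$ over $R_i$ is at most
$$\theta+\frac\kappa\ell\le\frac1{k+1}-\frac\delta2.$$
Lemma 5, applied to $y_j$ and $p$ with this bound in place of $\theta$, proves Claim 3.

The scores sum to zero, and each is at least $-1$. So the two smallest are at most $1/(\ell-1)<\delta/k$. By Claim 3, both merged sites are typical, and every haplotype takes the same value at the two.

Each new site needs at most $L$ distances to representatives, at $O(n)$ time each. The search for $J$ takes constant time once the colors are known, and the scores take $O(\ell n)$ time. The merges can be recorded as pointers and resolved at the end in $O(m)$ time. The total time is $O(nm)$.

For the list, assign an allele to each of the $k$ haplotypes on each class in all possible ways, and apply Lemma 2. ∎

**Theorem 10.** *(a) Suppose that $\alpha_1\ge\frac1{k+1}$. There is a constant $C=C(k)$ such that, for all $N$ and $m$, every algorithm that returns at most $\Lambda$ multisets includes the true one with probability at most $C\Lambda/m$ on some input distribution.*

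*(b) If $0\le\theta<\frac12$, every matrix has at most $(m+1)^{k^2/(1-2\theta)^2}$ different $\theta$-explanations.*

**Proof:** (a) Let $\tau=\frac1{k+1}$. Let $Q_0$ be the distribution of a matrix whose entries are independently $1$ with probability $\tau$ and $0$ otherwise. Let $\mathcal G_j$ consist of one haplotype with a single $1$ at site $j$, and $k-1$ zero haplotypes.

Generate a matrix from $\mathcal G_j$ as follows. Outside column $j$, flip every entry independently with probability $\tau$. In column $j$, do so only in the rows of the first haplotype. Then shuffle the rows, and call the resulting distribution $Q_j$.

Under $Q_j$ the columns are independent, and column $j$ is uniform given its number $x$ of ones. The likelihood ratio $Q_j/Q_0$ is therefore
$$R(x)=\frac{\Pr(\mathrm{Bin}(N,1-\tau)=x)}{\Pr(\mathrm{Bin}(kN,\tau)=x)}.$$
For $x<N$ we have $R(x+1)/R(x)=k^2(N-x)/(kN-x)$. So $R$ is largest at $x=\lfloor kN/(k+1)\rfloor+1$, which is within $1$ of the common mean of the two binomials. Their variances have ratio $k$. By the de Moivre–Laplace local limit theorem, the maximum of $R$ tends to $\sqrt k$. It is thus bounded by some $C(k)$ for all $N$, and
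$$\sum_{j=1}^mQ_j(\mathcal G_j\text{ is listed})\le C\sum_{j=1}^mQ_0(\mathcal G_j\text{ is listed})\le C\Lambda.$$
Some $j$ and some fixed row order therefore give success probability at most $C\Lambda/m$.

(b) We use the standard passage from mistake bounds to compression [4]. Novikoff's theorem [12] states that the perceptron makes at most $(\sigma/\lambda)^2$ mistakes on vectors of norm at most $\sigma$ that a unit vector separates with margin $\lambda$.

Let $G_i$ belong to a $\theta$-explanation, and give the vector $y_j-\frac12\mathbf 1$ the label $2G_i[j]-1$. These vectors have norm at most $\frac12$. The unit vector $\sqrt k\,\mathbf 1_{R_i}$ separates them with margin $(\frac12-\theta)/\sqrt k$. So one pass over the sites, with a fixed rule for ties, makes at most $K=k/(1-2\theta)^2$ mistakes.

Given $M$ and the positions of the mistakes, the pass can be replayed, and this determines $G_i$. Hence at most $(m+1)^K$ sequences occur in explanations, and there are at most $(m+1)^{kK}$ explanations. ∎

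## 7. Concluding Remarks

Consider $k=2$ with the typical parameters $\beta=\alpha_2=0.2$ used in [1]. The condition for the parameter-free algorithms of [1] is $\alpha_1<0.05$. Theorem 7 allows $\alpha_1<0.15$ under any dependence within fragments, and Theorem 8 shows that $0.15$ is the worst-case limit. By Lemma 2, our guarantees survive a relative shortfall $\omega$ in the fragments of each haplotype, with $\rho+\omega$ in place of $\rho$. They do not cover the strongly unequal numbers of fragments that [1] handles using independence.

Some questions remain open. When holes are present and $k$ is neither $4$ nor $2$ modulo $4$, our bounds place the threshold for $\rho$ in $[\frac1{k+2},\frac1{k-1}]$ without determining it. The constant $L$ in Theorem 9 comes from Ramsey's theorem and is far too large for practice. Finally, Theorem 10(a) uses nearly identical haplotypes, and we do not know the threshold for constant-size lists when a dissimilarity rate is promised.
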